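\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\begin{document}

\title[A lossless Sklar's theorem]{A lossless imprecise Sklar's theorem near independence for atomic margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask which sets of bivariate distributions are obtained when the copulas of one coherent imprecise copula are composed with fixed margins. It is asserted in M.\ Omladi\v{c} and N.\ Stopar, \textsl{A full scale Sklar's theorem in the imprecise setting}, that the outcome is always a restricted $p$-box. We show that this is guaranteed only if both margins are continuous, one is degenerate, or both are two-valued. Our main result concerns nondegenerate, purely atomic margins. We determine, up to an absolute factor, the largest $r$ such that \emph{every} nonempty closed convex set of distributions with cell probabilities within a factor $1\pm r$ of independence is obtained exactly. This radius lies between $\rho/110$ and $4\rho$, where $\rho$ is an explicit quantity of hazard rate type. It is of order $1/\min\{m,n\}$ for uniform margins on $m$ and $n$ points, positive if one margin is Poisson, and zero if both follow a power law. For $r\leqslant\rho/110$ a single affine choice of Sklar copulas serves all these sets at once.
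\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

By Sklar's theorem \cite{Skla}, the joint distributions with margins $F_X$ and $F_Y$ are the functions $C(F_X,F_Y)$, where $C$ runs over all copulas. When the dependence is only partly known, one may replace $C$ by an order interval
\[
  \CC(P,Q)=\{C\ \text{copula}\mid P\leqslant C\leqslant Q\}.
\]
The pair $(P,Q)$ is a \emph{coherent imprecise copula} if this set is nonempty and has pointwise infimum $P$ and supremum $Q$. Imprecise copulas were introduced by Montes et al.\ \cite{MoMiPeVi} in connection with the bivariate $p$-boxes of Pelessoni et al.\ \cite{PeViMoMi}, and the coherent ones were characterized by Omladi\v{c} and Stopar \cite{OmSt1}. The latter authors then proved in \cite{OmSt2} that the envelopes of any nonempty set of distributions with fixed margins are $P(F_X,F_Y)$ and $Q(F_X,F_Y)$ for a coherent $(P,Q)$. Their theory was extended to higher dimensions in \cite{OmSt3} and to envelopes with varying margins in \cite{Stop}. The passage from imprecise copulas on a grid to those on the full square is studied by Ko\v{s}ir, Perrone and Stopar \cite{KoPeSt}.

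These versions of Sklar's theorem recover the envelopes of a model, or a model that is determined by its envelopes. A model of imprecise probability is, however, an arbitrary closed convex set of distributions \cite{Wall}, and its envelopes usually retain only a part of it. So we ask which sets can be recovered \emph{exactly}, that is, which sets have the form
\begin{equation}\label{eq:M}
  \MM(P,Q)=\{C(F_X,F_Y)\mid C\in\CC(P,Q)\}.
\end{equation}
According to \cite[Theorem 16(ii)]{OmSt2}, the set \eqref{eq:M} is always a restricted $p$-box, i.e., it consists of all distributions with the given margins between two bounds. Theorem \ref{thm:pbox} shows that this statement about sets fails for all pairs of margins outside three simple cases. (The statements of \cite{OmSt2} about envelopes are not affected.) The reason is that $P$ and $Q$ also act inside the jumps of the margins, where a distribution does not determine its copula. This nonuniqueness is usually regarded as a drawback \cite{GeNe}. We show that it can be used to store arbitrary convex constraints.

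Our main result, Theorem \ref{thm:main}, assumes that both margins are nondegenerate and purely atomic, and that the jumps of one of them are comparable to its tails. On an explicit neighbourhood of independence it selects a copula $C_F$ for each distribution $F$, so that the envelopes of $\{C_F\mid F\in\KK\}$ generate precisely the closed convex hull of $\KK$, for every nonempty set $\KK$. Theorem \ref{thm:radius} shows that the condition on the jumps is necessary and that the size of the neighbourhood is optimal up to an absolute factor. We know of no earlier result of either kind.

Two ideas in the proof are borrowed. Adding up volumes of rectangles, with the known bounds inserted at their corners, is the method of \cite{OmSt1}. Simulating linear constraints by elementary additions and doublings is familiar from linear programming, e.g.\ from De Loera and Onn \cite{DeLoOn}. The additional difficulty here is that the margins and the distributions are prescribed, so that infinitely many constraints must be fitted into the probability available in each cell.

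The paper is organized as follows. Section \ref{sec:pbox} fixes the notation and determines the margins for which \eqref{eq:M} is always a $p$-box. Section \ref{sec:tools} contains the construction. In Section \ref{sec:sklar} we prove the two main theorems and give examples.

\section{Imprecise copulas vs.\ restricted $p$-boxes}\label{sec:pbox}

We write $\II=[0,1]$, $\Pi(u,v)=uv$ and $d(u)=\min\{u,1-u\}$. The closed interval with endpoints $a,b$, in either order, is $\langle a,b\rangle$. The volume of a rectangle $R$ with respect to a function $A$ is $V_A(R)$.

Fix the margins and let $S,T\subseteq\II$ be the closures of their ranges. Every distribution with these margins is $C(F_X,F_Y)$ for a copula $C$, which is uniquely determined exactly on $S\times T$. This also holds in the finitely additive case \cite[Theorem 4]{OmSt2}. So we identify the set of these distributions with
\[
  \DD=\{C|_{S\times T}\mid C\ \text{copula}\},
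\]
equipped with the uniform norm and the pointwise order. A \emph{$p$-box} is a set of the form $\{F\in\DD\mid \underline F\leqslant F\leqslant\overline F\}$. A subset of $\DD$ is \emph{representable} if it equals $\MM(P,Q)$ for a coherent imprecise copula $(P,Q)$.

The components $I$ of $\II\setminus S$ are called \emph{columns}, the components $J$ of $\II\setminus T$ are called \emph{rows}, and the products $I\times J$ are \emph{cells}. The lengths $|I|$ and $|J|$ are the jumps of the margins. The margin $F_X$ is \emph{degenerate} if $S=\{0,1\}$, \emph{two-valued} if $S$ has three points, \emph{continuous} if $S=\II$, and \emph{atomic} if $S$ has Lebesgue measure zero. We put $S^\circ=S\setminus\{0,1\}$, and use the same conventions for $F_Y$ and $T$.

We need three elementary facts.
\begin{enumerate}[(E1)]
\item The infimum and supremum of a nonempty set of copulas are quasi-copulas \cite[Theorem 6.2.5]{Nels}, and they form a coherent imprecise copula.
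\item Representable sets are compact and convex, since the sets $\CC(P,Q)$ are.
\item If $C_1,C_2\in\CC(P,Q)$ and a copula $C$ lies between $\min\{C_1,C_2\}$ and $\max\{C_1,C_2\}$, then $C\in\CC(P,Q)$.
\end{enumerate}
The reflection $C(u,v)\mapsto v-C(1-u,v)$ reverses the order of copulas and fixes $\Pi$. Hence our questions are unchanged if $S$ is replaced by $1-S$, and likewise if $T$ is replaced by $1-T$ or the variables are exchanged.

Every nonempty $p$-box is representable: apply (E1) to all copulas whose restrictions belong to it. The converse is rarely true.

\begin{theorem}\label{thm:pbox}
Every representable set is a $p$-box if and only if both margins are continuous, or one is degenerate, or both are two-valued.
\end{theorem}

\begin{proof}
In the first case $\MM(P,Q)=\CC(P,Q)$. In the second case $\DD$ is a singleton. In the third case $F\in\DD$ is determined by its value at one point, and (E2) applies.

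In all other cases we may assume, by symmetry, that there are a column $(s,s')$ with $s>0$ and points $t_1<t_2$ in $T^\circ$. Let $b$ be the piecewise linear function with $b(0)=b(1)=0$, slope $-1$ on $[t_1,t_2]$, and constant slope $\lambda>0$ elsewhere. Let $a$ be continuous, vanish outside $(s,s')$, and have slope $1$ on $[s,u_1]$ and slope $-\delta$ on $[u_1,s']$. Take $u_1>s$ so close to $s$ that $\delta\lambda<1$. Then $P=\Pi+a(u)b(v)$ is a copula equal to $\Pi$ on $S\times T$. Its density vanishes on $R=[s,u_1]\times[t_1,t_2]$ and is bounded away from zero elsewhere.

Let $f$ interpolate linearly the values $0,1,0,0$ at $0,s,u_1,1$. Let $g$ and $g_1$ interpolate the values $0,1,1,0$ and $0,0,1,0$, respectively, at $0,t_1,t_2,1$. For small $\varepsilon>0$ both
\[
  Q=P+\varepsilon f(u)g(v)\quad\text{and}\quad F=\Pi+\varepsilon f(u)g_1(v)
\]
are copulas. The pair $(P,Q)$ is coherent, and $P\leqslant F\leqslant Q$ on $S\times T$. Thus every $p$-box containing $\MM(P,Q)$ contains $F|_{S\times T}$. On the other hand, any $C\in\CC(P,Q)$ equals $P$ on the line $u=u_1$, so $V_C(R)\geqslant0$ gives
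\[
  C(s,t_2)-C(s,t_1)\leqslant P(u_1,t_2)-P(u_1,t_1)=s(t_2-t_1).
\]
The function $F$ violates this inequality by $\varepsilon$.
\end{proof}

From now on both margins are nondegenerate. For $s\in S^\circ$ let $j(s)$ be the largest length of a column with endpoint $s$, with $j(s)=0$ if there is no such column. Define
\[
  \rho(S)=\min\Big\{1,\ \inf_{s\in S^\circ}\frac{j(s)}{d(s)}\Big\},\qquad
  \rho=\max\{\rho(S),\rho(T)\},
\]
where $\rho(T)$ is defined in the same way using rows. For $F_0\in\DD$ and $r\geqslant0$ let $\NN_r(F_0)$ be the compact convex set of all $F\in\DD$ such that
\[
  |V_F(R)-V_{F_0}(R)|\leqslant r\,V_\Pi(R)
\]
for all rectangles $R$ with corners in $S\times T$. For atomic margins it suffices to check this on the cells. The \emph{lossless radius} $r^*$ of the margins is the supremum of those $r\in\II$ for which every nonempty closed convex subset of $\NN_r(\Pi)$ is representable.

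\section{Storing convex constraints inside the jumps}\label{sec:tools}

Throughout this section both margins are atomic, $\rho=\rho(S)>0$, and $F_0\in\DD$, $\kappa>0$ and $r>0$ satisfy
\begin{equation}\label{eq:standing}
  V_{F_0}(I\times J)\geqslant\kappa|I||J|\ \text{ for all cells},\qquad
  \beta:=\frac r\rho\leqslant\frac{\kappa}{110}.
\end{equation}
Write $\NN=\NN_r(F_0)$. We will extend $F-F_0$, for $F\in\NN$, to a function $H_F$ on $\II^2$ that depends affinely on $F$. The margins of the auxiliary distributions will not be uniform; this is repaired in Section \ref{sec:sklar}.

A \emph{signal} is a bounded affine function $z\colon\NN\to\mathbb R$, and $\|z\|=\sup|z|$. So the value of $H$ at each point will be a signal. A point where this signal is identically zero is a \emph{pin}. A positive measure $\omega$ is a \emph{majorant} of a family $(A_F)_{F\in\NN}$ if each $A_F$ is the distribution function of a signed measure $\nu_F$ with $|\nu_F|\leqslant\omega$. Indicators of intervals are always taken in their right-continuous version.

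\subsection*{The skeleton}
Its purpose is to separate the small increments of $F-F_0$ over individual rows from the much larger values of this function.

Let $J$ be a row. Let $\tau_J$ be an endpoint of $J$ at which $d$ is smallest, and let $\tau'_J$ be the other endpoint. The \emph{class} of $J$ is the integer $k\geqslant1$ with $2^{-k-1}\leqslant d(\tau_J)<2^{-k}$, or $\infty$ if $d(\tau_J)=0$. Let $c_J$ be the midpoint of $J$, and choose $v_J,e_J$ so that
\[
  \tau'_J,\ c_J,\ v_J,\ e_J,\ \tau_J
\]
is a strictly monotone sequence. For a Lipschitz function $f$ on $\II$ with $f(0)=0$, let $\Delta_Jf$ be its increment over $J$, and put
\[
  f^c(v)=\sum_{J:\,c_J\leqslant v}\Delta_Jf,\qquad f^e(v)=\sum_{J:\,e_J\leqslant v}\Delta_Jf .
\]
Both functions agree with $f$ on $T$, because $T$ has measure zero. For $k\geqslant1$ let
\[
  \psi_k=\min\{1,\max\{0,2^{k+2}d-1\}\}.
\]
Then $\psi_k=1$ on the closure of each row of class at most $k$. Moreover, $\psi_k$ varies only on the set $\{2^{-k-2}<d<2^{-k-1}\}$, and these sets are disjoint. Therefore
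\begin{equation}\label{eq:psi}
  \sum_{k\geqslant1}2^{-k}|\Delta_J\psi_k|\leqslant4|J|.
\end{equation}

For each $s\in S^\circ$ choose a column $I_s$ with endpoint $s$ and $|I_s|\geqslant\rho\,d(s)$. Each column is chosen at most twice, and $S^\circ$ is countable. Put $h_s(t)=F(s,t)-F_0(s,t)$ for $t\in T$. Extend $h_s$ linearly over the rows and then $1$-periodically, noting that $h_s(0)=h_s(1)=0$. The increment of $h_s$ between points $t<t'$ of $T$ equals both $V_{F-F_0}([0,s]\times[t,t'])$ and $-V_{F-F_0}([s,1]\times[t,t'])$. Hence $h_s$ is Lipschitz with constant
\[
  \eta_s=r\,d(s)\leqslant\beta|I_s|.
\]
The basic signals are
\[
  z_\alpha=h_s(\tau_J)-h_s(\tau'_J),\qquad \alpha=(s,J),\qquad \|z_\alpha\|\leqslant\eta_s|J|.
\]

Let $c_I$ denote the midpoint of a column $I$. Strictly between $s$ and $c_{I_s}$ choose disjoint compact intervals $E_{s,0},E_{s,1},E_{s,2},\dots$ of positive length, each closer to $s$ than the preceding one. For $k\geqslant1$ let $\gamma_{s,k}\colon E_{s,k}\to\mathbb R$ run with constant speed along the path $0\to2^{-k}\to-2^{-k}\to0$. Put $a_{s,k}=h_s\circ\gamma_{s,k}$ on $E_{s,k}$ and $a_{s,k}=0$ elsewhere. If $J$ has finite class $k$, choose $u_\alpha\in E_{s,k}$ with $\gamma_{s,k}(u_\alpha)\equiv\tau_J\pmod 1$. If $J$ has class $\infty$, put $u_\alpha=s$. None of these points or intervals depends on $F$. Define
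\[
  H^0_F(u,v)=\sum_{\substack{I,J\\ c_I\leqslant u,\ c_J\leqslant v}}V_{F-F_0}(I\times J)
  -\sum_{s\in S^\circ}\Big(\one_{E_{s,0}}(u)h_s^e(v)+\sum_{k\geqslant1}a_{s,k}(u)\psi_k^e(v)\Big).
\]

\begin{lemma}\label{lem:skeleton}
The function $H^0_F$ vanishes on the boundary of $\II^2$ and equals $F-F_0$ on $S\times T$. Moreover, for $\alpha=(s,J)$ the following hold.
\begin{enumerate}[(a)]
\item $H^0(u_\alpha,v_J)=H^0(u_\alpha,\tau_J)=0$.
\item $H^0(u,v)=z_\alpha\one_{\langle c_J,e_J\rangle}(v)$ for $u$ in the interior of $E_{s,0}$ and $v\in\overline J$.
\item $H^0$ has a majorant giving each cell $I\times J$ mass at most $37\beta|I||J|$. It is carried by the points $(c_I,c_J)$, the sets $\partial E_{s,0}\times\{e_J\}$, and the segments $E_{s,k}\times\{e_J\}$ with $k\geqslant1$ and $J$ of class greater than $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion holds because $F$ and $F_0$ have the same atomic margins and $h_s^e(1)=\psi_k^e(1)=0$. If $u=s$ or $u$ lies strictly between $s$ and $c_{I_s}$, the first sum in $H^0$ equals $h_s^c(v)$. This gives (b).

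We have $h_s^c(v_J)=h_s^c(\tau_J)=h_s(\tau_J)$. For class $\infty$ this number is zero. For class $k$ it is cancelled by the term $a_{s,k}(u_\alpha)\psi_k^e(v)$, since $\psi_k^e=1$ on $\overline J$. This proves (a).

For (c), the first sum requires mass $r|I||J|\leqslant\beta|I||J|$ at $(c_I,c_J)$. The term $\one_{E_{s,0}}h_s^e$ requires mass $2\eta_s|J|$ in the cell $I_s\times J$. The function $a_{s,k}$ is Lipschitz with constant $4\cdot2^{-k}\eta_s/|E_{s,k}|$. Thus $a_{s,k}\psi_k^e$ requires mass $4\cdot2^{-k}\eta_s|\Delta_J\psi_k|$, spread uniformly on $E_{s,k}\times\{e_J\}$. This mass is zero for rows of class at most $k$, and by \eqref{eq:psi} its sum over $k$ is at most $16\eta_s|J|$. The total is at most $(1+2\cdot18)\beta|I||J|$.
\end{proof}

\subsection*{Boxes, bars and links}
In the interior of $E_{s,0}$ choose two disjoint compact intervals $\widehat U_s,\widehat U'_s$, the first closer to $s$. In their interiors choose compact intervals $U_s,U'_s$ of positive length. In each row $J$ choose compact intervals $W_J$ and $\widehat W_J$, with $c_J,e_J$ interior to $W_J$ and $W_J$ interior to $\widehat W_J$. The rectangles
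\[
  B_\alpha=U_s\times W_J,\qquad B'_\alpha=U'_s\times W_J,\qquad\alpha=(s,J),
\]
are called \emph{boxes}.

In the interior of each $U_s$ and each $U'_s$ reserve infinitely many disjoint open intervals, called \emph{vertical lanes}. In the interior of each $W_J$, strictly between $e_J$ and $\tau_J$, reserve infinitely many disjoint open intervals, called \emph{horizontal lanes}. A lane is \emph{fresh} if it has not yet been used anywhere in the square.

Let $L$ be a compact interval in a horizontal lane of $W_J$. A \emph{horizontal bar} on $L$ with value $z$ is the function $z\one_{K}(u)\one_L(v)$. The bar runs \emph{across} a box $U\times W_J$ if $K=\widehat U$. It \emph{joins} the boxes $U\times W_J$ and $U'\times W_J$ if $K$ is the convex hull of $\widehat U\cup\widehat U'$. \emph{Vertical bars} are defined by exchanging the variables. A bar vanishes on $S\times T$ and on the boundary of $\II^2$. As its majorant we take mass $\|z\|$ at each of its four corners.

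Let $B\ne B'$ be boxes with the same vertical side, and let $z,w$ be signals. Choose $v_1<v_2<v_3$ in a fresh horizontal lane of that side. The \emph{link} $[B,B';z,w]$ consists of the following five bars.
\begin{enumerate}[(1)]
\item A horizontal bar with value $z$ joining $B$ and $B'$, on an interval that lies in $(v_1,v_3)$ and has $v_2$ in its interior.
\item A horizontal bar with value $w$ across $B$, on an interval of the same lane that has $[v_1,v_3]$ in its interior.
\item Three vertical bars in three fresh lanes: two across $B$ with values $-w$ and $-w-z$, and one across $B'$ with value $-z$.
\end{enumerate}
If $B\neq B'$ have the same horizontal side, the link is defined by exchanging the variables and changing the signs of all five values. In either case its majorant has mass at most $12(\|z\|+\|w\|)$ and lies in the cells containing $B$ and $B'$.

We now install two countable families of links.

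\smallskip\noindent\textbf{(L1)} For each $\alpha$ and $n\geqslant1$ we install
\[
  [B_\alpha,B'_\alpha;2^{-n}z_\alpha,0]\quad\text{and}\quad
  [B_\alpha,B'_\alpha;2^{-n}z_\alpha,2^{-n}z_\alpha].
\]
For a given $\alpha$ these have mass at most $36\|z_\alpha\|$. So they add at most $72\beta|I||J|$ to the cell $I\times J$.

\smallskip\noindent\textbf{(L2)} Fix $\alpha_0=(s_0,J_0)$ and write $B_0=B_{\alpha_0}$, $B_0'=B'_{\alpha_0}$. Enumerate all finite sequences $(\epsilon_i,\alpha_i)_{i=1}^q$ with $\epsilon_i=\pm1$. For the $p$-th sequence take a number $\delta=2^{-n}$, $n\geqslant1$, to be specified below, and put
\[
  w_0=0,\qquad w_i=w_{i-1}+\epsilon_i\delta z_{\alpha_i}.
\]
For each $i$, with $\alpha_i=(s,J)$, consider the chain of boxes
\[
  B_{(s,J)},\quad B_{(s,J_0)},\quad B_0,\quad B'_0 .
\]
Install $[B,B';\delta z_{\alpha_i},0]$ for every two consecutive distinct boxes $B,B'$ in this chain. Also install $[B_0,B'_0;\delta z_{\alpha_i},w]$, where $w=w_{i-1}$ if $\epsilon_i=1$ and $w=w_i$ if $\epsilon_i=-1$.

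These finitely many links have mass $O(\delta)$, located in finitely many cells that do not depend on $\delta$. Choose $\delta$ so small that they add at most $2^{-p}\beta|I||J|$ to each cell $I\times J$.

\smallskip
Let $H_F$ be the sum of $H_F^0$ and all installed bars. The sum of the majorants gives each cell mass at most $(37+72+1)\beta|I||J|$. In particular, the series defining $H_F$ converges uniformly. By \eqref{eq:standing} we can add mass at the points $(c_I,c_J)$ to obtain a majorant $\mu$ of $H$, carried by the cells, with
\[
  \mu(I\times J)=V_{F_0}(I\times J).
\]
Let $G_\mu$ be the distribution function of the probability measure $\mu$. On $S\times T$ we have $G_\mu=F_0$ and $H_F=F-F_0$.

\begin{lemma}\label{lem:null}
\begin{enumerate}[(a)]
\item Every box $B=U\times W$ is $\mu$-null. On it $H(u,v)=a(u)+b(v)$, where $a$ vanishes at the endpoints of $U$ and $b$ at those of $W$.
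\item For a link between $U\times W$ and $U'\times W$, the rectangle $\langle u,u'\rangle\times[v_1,v_3]$ is $\mu$-null whenever $u\in U$ and $u'\in U'$. The analogous statement holds for links in the other direction.
\item Let $\alpha=(s,J)$ and let $u_s$ be the endpoint of $U_s$ closer to $s$. The rectangles
\[
  R_1=\langle s,u_\alpha\rangle\times\langle v_J,\tau_J\rangle,\qquad
  R_2=\langle s,u_s\rangle\times\langle\tau'_J,v_J\rangle
\]
are $\mu$-null. The points $(u_\alpha,v_J)$, $(u_\alpha,\tau_J)$ and $(u_s,\tau'_J)$ are pins, and $H(u_s,v_J)=z_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\mu$ is carried by the sets in Lemma \ref{lem:skeleton}(c) and by the corners of bars. A corner of a horizontal bar has its abscissa in some $\partial\widehat U$ and its ordinate in a horizontal lane. A corner of a vertical bar has its abscissa in a vertical lane and its ordinate in some $\partial\widehat W$.

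(a) None of these sets meets a box. A bar that meets a box crosses it completely. We let $a$ be the sum of the vertical bars, and $b$ the sum of the horizontal bars and $H^0$, using Lemma \ref{lem:skeleton}(b).

(b) The only mass with ordinate in the lane of the link is at the corners of its bars (1) and (2). Those of (1) have abscissas outside $\langle u,u'\rangle$, and those of (2) have ordinates outside $[v_1,v_3]$. The other direction is the same, since the skeleton has no mass over a vertical lane.

(c) If $J$ has class $\infty$, then $R_1$ lies in the null line $u=s$. If $J$ has class $k$, the mass over $\langle s,u_\alpha\rangle$ lies on segments $E_{s,l}\times\{e_{J'}\}$ with $l\geqslant k$ and $J'$ of class greater than $l$. Then $J'\neq J$, so $R_1$ is null.

The mass with ordinate in $\langle\tau'_J,v_J\rangle$ lies at the points $(c_I,c_J)$ and at corners of vertical bars. None of these has its abscissa in $\langle s,u_s\rangle$, so $R_2$ is null. Finally, no coordinate of the four listed points lies in a lane. Thus all bars vanish there, and Lemma \ref{lem:skeleton}(a),(b) gives the stated values.
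\end{proof}

The next proposition is the key step. Observe that the function $G$ in it is not assumed to come from our construction.

\begin{proposition}\label{prop:decode}
Let $\emptyset\ne\KK\subseteq\NN$. Let $G$ be a $2$-increasing function on $\II^2$ such that $G|_{S\times T}\in\DD$ and
\begin{equation}\label{eq:sandwich}
  \inf_{F\in\KK}H_F\leqslant G-G_\mu\leqslant\sup_{F\in\KK}H_F .
\end{equation}
Then $G|_{S\times T}\in\cconv\KK$.
\end{proposition}

\begin{proof}
Put $D=G-G_\mu$. Then $D$ vanishes at all pins, and $V_D(R)\geqslant0$ for every $\mu$-null closed rectangle $R$.

\emph{Step 1: each box assigns numbers to signals.} Let $B=U\times W$ be a box, and let $a,b$ be as in Lemma \ref{lem:null}(a). The corners of $B$ are pins, so $V_D(B)=0$. All subrectangles of $B$ have nonnegative $D$-volume, and hence all have volume zero. Therefore
\[
  D(u,v)=\tilde a(u)+\tilde b(v)\quad\text{on }B,
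\]
where $\tilde a$ is the restriction of $D$ to either horizontal edge and $\tilde b$ is its restriction to either vertical edge.

Call a signal $z$ \emph{present} in $B$ if $a(u)=-z$ and $b(v)=z$ for some $(u,v)\in B$. Every such pair $(u,v)$ is a pin, so $\tilde b(v)=-\tilde a(u)$. Since $u$ and $v$ can be varied independently, this number depends only on $z$. Denote it by $\phi_B(z)$. We have $\phi_B(0)=0$, and \eqref{eq:sandwich} on a vertical edge gives
\begin{equation}\label{eq:upper}
  \phi_B(z)\leqslant\sup_{F\in\KK}z(F).
\end{equation}

\emph{Step 2: links enforce additivity.} For an installed link $[B,B';z,w]$, the signals $w$ and $w+z$ are present in $B$, and $z$ is present in $B'$. We claim that
\begin{equation}\label{eq:link}
  \phi_B(w+z)-\phi_B(w)=\phi_{B'}(z).
\end{equation}
Suppose the boxes have the same vertical side, and let $u,u'$ be endpoints of their horizontal sides. At the heights $v_1,v_2,v_3$ the function $D(u,\cdot)$ takes the values $\phi_B(w)$, $\phi_B(w+z)$, $\phi_B(w)$. At the same heights $D(u',\cdot)$ takes the values $0$, $\phi_{B'}(z)$, $0$. Hence the rectangles $\langle u,u'\rangle\times[v_1,v_2]$ and $\langle u,u'\rangle\times[v_2,v_3]$ have opposite $D$-volumes. Both volumes are nonnegative by Lemma \ref{lem:null}(b). So both are zero, which is \eqref{eq:link}. In the other direction the same argument applies to $-\tilde a$ in place of $\tilde b$.

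\emph{Step 3: the stored values come from a member of $\cconv\KK$.} By (L1) the signal $z_\alpha$ is present in $B_\alpha$. Put $\zeta_\alpha=\phi_{B_\alpha}(z_\alpha)$. By Lemma \ref{lem:null}(c),
\[
  \zeta_\alpha=D(u_s,v_J),\qquad\alpha=(s,J).
\]
Equation \eqref{eq:link} for the links (L1) gives $\phi_{B_\alpha}(2^{1-n}z_\alpha)=2\phi_{B_\alpha}(2^{-n}z_\alpha)$. Thus $\phi_{B_\alpha}(2^{-n}z_\alpha)=2^{-n}\zeta_\alpha$ for all $n$.

For a sequence in (L2), the links along the chain give $\phi_{B'_0}(\delta z_{\alpha_i})=\delta\zeta_{\alpha_i}$. The remaining link then gives $\phi_{B_0}(w_i)-\phi_{B_0}(w_{i-1})=\epsilon_i\delta\zeta_{\alpha_i}$. Sum over $i$, apply \eqref{eq:upper} to $w_q$, and divide by $\delta$. We obtain
\[
  \sum_\alpha n_\alpha\zeta_\alpha\leqslant\sup_{F\in\KK}\sum_\alpha n_\alpha z_\alpha(F)
\]
for all finitely supported families of integers $n_\alpha$. By homogeneity and continuity the same holds for real coefficients. The image of $\cconv\KK$ under $F\mapsto(z_\alpha(F))_\alpha$ is compact and convex in the product topology. By the Hahn--Banach theorem there is therefore an $F\in\cconv\KK$ with $z_\alpha(F)=\zeta_\alpha$ for all $\alpha$.

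\emph{Step 4: this $F$ is the restriction of $G$.} Fix $s\in S^\circ$. Let $\chi_s=1$ if $I_s$ lies to the right of $s$, and $\chi_s=-1$ otherwise. Let $\sigma_J=1$ if $\tau_J>\tau'_J$, and $\sigma_J=-1$ otherwise. Using the pins in Lemma \ref{lem:null}(c) we get
\begin{align*}
  0\leqslant V_D(R_1)&=\chi_s\sigma_J\big(D(s,v_J)-D(s,\tau_J)\big),\\
  0\leqslant V_D(R_2)&=\chi_s\sigma_J\big(D(s,\tau'_J)-D(s,v_J)+\zeta_\alpha\big).
\end{align*}
Add these inequalities, insert $\zeta_\alpha=z_\alpha(F)$, and recall that $D=G-F_0$ on $S\times T$. The result is
\[
  \chi_s\,\Delta_J\big(F(s,\cdot)-G(s,\cdot)\big)\geqslant0\quad\text{for every row }J.
\]
The function $F(s,\cdot)-G(s,\cdot)$ is Lipschitz on the null set $T$ and vanishes at $0$ and $1$. Its increments over the rows therefore sum to zero. As they all have the same sign, they all vanish. Hence $G=F$ on $S\times T$.
\end{proof}

\section{The lossless Sklar's theorem and its range}\label{sec:sklar}

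\begin{theorem}[Lossless Imprecise Sklar's Theorem]\label{thm:main}
Let $F_X$ and $F_Y$ be nondegenerate atomic margins with $\rho>0$. Let $F_0\in\DD$ and $\kappa>0$ satisfy $V_{F_0}(I\times J)\geqslant\kappa|I||J|$ for all cells, and let $0<r\leqslant\kappa\rho/110$. Then there is an affine map $F\mapsto C_F$ from $\NN_r(F_0)$ to the set of copulas, with $F=C_F(F_X,F_Y)$, that has the following property. For every nonempty $\KK\subseteq\NN_r(F_0)$ the functions
\[
  P=\inf_{F\in\KK}C_F\quad\text{and}\quad Q=\sup_{F\in\KK}C_F
\]
form a coherent imprecise copula, and
\[
  \{C(F_X,F_Y)\mid C\in\CC(P,Q)\}=\cconv\KK .
\]
In particular, every nonempty closed convex subset of $\NN_r(F_0)$ is representable.
\end{theorem}

\begin{proof}
By symmetry we may assume $\rho=\rho(S)$, so that Section \ref{sec:tools} applies. Since $\mu$ is a majorant of $H$, the function $G_F=G_\mu+H_F$ is the distribution function of a positive measure. Since $H_F$ vanishes on the boundary of $\II^2$, this is a probability measure whose margins $\Phi,\Psi$ are those of $\mu$, and so do not depend on $F$. Also $G_F=F$ on $S\times T$. In particular, $\Phi(s)=s$ on $S$ and $\Psi(t)=t$ on $T$.

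Let $C_F$ be the copula with $G_F=C_F(\Phi,\Psi)$ obtained by bilinear interpolation, as in the usual proof of Sklar's theorem \cite[Section 2.3]{Nels}. It depends affinely on $F$, and $C_F=G_F=F$ on $S\times T$. The pair $(P,Q)$ is coherent by (E1). The set $\MM(P,Q)$ contains $\KK$, so it contains $\cconv\KK$ by (E2).

Conversely, let $C\in\CC(P,Q)$ and put $G=C(\Phi,\Psi)$. This function is $2$-increasing and agrees with $C$ on $S\times T$. Composing $P\leqslant C\leqslant Q$ with $(\Phi,\Psi)$ gives \eqref{eq:sandwich}. By Proposition \ref{prop:decode} we conclude that $C|_{S\times T}\in\cconv\KK$.
\end{proof}

We next show that no other choice of copulas, affine or not, does essentially better around independence.

\begin{theorem}[Order of the Lossless Radius]\label{thm:radius}
For all nondegenerate margins we have $r^*\leqslant4\rho$. If both margins are also atomic, then
\[
  \frac{\rho}{110}\leqslant r^*\leqslant4\rho .
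\]
For the upper bound it suffices to consider line segments: if $4\rho<r\leqslant1$, then $\NN_r(\Pi)$ contains a closed segment that is not representable.
\end{theorem}

\begin{proof}
The lower bound is trivial if $\rho=0$, and otherwise it is Theorem \ref{thm:main} with $F_0=\Pi$ and $\kappa=1$.

Let $4\rho<r\leqslant1$ and $\theta=r/4$. There is an $s\in S^\circ$ with $j(s)<\theta d(s)$. On each side, $s$ is either an endpoint of a column or a limit of points of $S$. So there are $s^-<s<s^+$ in $S$ with $|s^\pm-s|<\theta d(s)$. Choose $t^-<t<t^+$ in $T$ in the same way. After reflections we may assume $s,t\leqslant1/2$.

For $|\lambda|\leqslant r$ the function $\Pi_\lambda=\Pi+\lambda d(u)d(v)$ is a copula with density values $1\pm\lambda$. The restrictions of these copulas form a segment $\KK\subseteq\NN_r(\Pi)$. Suppose that $\KK\subseteq\MM(P,Q)$, and choose $C_\pm\in\CC(P,Q)$ agreeing with $\Pi_{\pm r}$ on $S\times T$. On $R=[s^-,s^+]\times[t^-,t^+]$ monotonicity gives
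\begin{align*}
  C_+&\geqslant\Pi_r(s^-,t^-)\geqslant(1+r)(1-\theta)^2st,\\
  C_-&\leqslant\Pi_{-r}(s^+,t^+)\leqslant\big((1+\theta)^2-r(1-\theta)^2\big)st .
\end{align*}
Since $\theta\leqslant1/4$, it follows that
\begin{equation}\label{eq:gap}
  C_+-C_-\geqslant r\big(2(1-\theta)^2-1\big)st\geqslant rst/8\quad\text{on }R .
\end{equation}

The copula $\overline C=(C_++C_-)/2$ equals $\Pi$ on $S\times T$. Its measure therefore charges both $[s^-,s]\times[t,t^+]$ and $[s,s^+]\times[t^-,t]$. Let $\omega_1,\omega_2$ be its normalized restrictions to these two rectangles, and let $\omega_i',\omega_i''$ be the first and second margins of $\omega_i$. Let $A$ be the distribution function of
\[
  \omega_1'\otimes\omega_2''+\omega_2'\otimes\omega_1''-\omega_1-\omega_2 .
\]
This signed measure is carried by $R$, has zero margins, and gives no mass to horizontal or vertical lines. Thus $A$ vanishes outside the interior of $R$. Also $A(s,t)=1$.

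For small $\varepsilon>0$ the function $C=\overline C+\varepsilon A$ is a copula, and by \eqref{eq:gap} it lies between $\min\{C_+,C_-\}$ and $\max\{C_+,C_-\}$. So $C\in\CC(P,Q)$ by (E3). If $C$ agreed with some $\Pi_\lambda$ on $S\times T$, its value at $(s^-,t^-)$ would force $\lambda=0$. But $C(s,t)=st+\varepsilon$. Hence $\MM(P,Q)\ne\KK$.
\end{proof}

\begin{example}\upshape
A uniform margin on $m\geqslant2$ points has $\rho(S)=1/\lfloor m/2\rfloor$. So for uniform margins on $m\leqslant n$ points,
\[
  \frac1{110\lfloor m/2\rfloor}\leqslant r^*\leqslant\frac4{\lfloor m/2\rfloor},
\]
however large $n$ is. For $m=n=3$, the Euclidean ball of all tables $(p_{ij})$ with these margins and $\sum(p_{ij}-1/9)^2\leqslant990^{-2}$ is representable, although every $p$-box is a polytope. More generally, for any nondegenerate margins with finitely many values, Theorem \ref{thm:main} applies in a neighbourhood of every table with positive entries.
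\end{example}

\begin{example}\upshape
Let $X$ take the values $k=0,1,2,\dots$ with probabilities $p_k>0$. Then $\rho(S)>0$ if and only if
\[
  \inf_k\frac{\max\{p_k,p_{k+1}\}}{p_{k+1}+p_{k+2}+\cdots}>0 .
\]
This holds for Poisson and geometric laws, so $r^*>0$ if $X$ has such a law and the other margin is any nondegenerate atomic law. It fails for the power laws $p_k\propto(k+1)^{-a}$, $a>1$. If both margins are of this kind, then $r^*=0$, and every $\NN_r(\Pi)$ with $r>0$ contains a segment that is not representable.
\end{example}

\textbf{Remark.} Atomicity of both margins cannot simply be dropped from Theorem \ref{thm:main}. Let $T=\II$ and let $S$ be finite with points $0<s_1<s_2<s_3<1$, so that $\rho>0$. Let $f_1,f_3$ be $1$-Lipschitz functions that vanish outside $(0,s_2)$ and $(s_2,1)$ and are positive at $s_1$ and $s_3$, respectively. For $0<r\leqslant1$ consider the segment in $\NN_r(\Pi)$ formed by the restrictions of
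\[
  \Pi+\lambda\,(f_1+f_3)(u)\,d(v),\qquad|\lambda|\leqslant r .
\]
Any two copulas extending its endpoints agree on the whole line $u=s_2$. Using one of them to the left of this line and the other to the right gives a copula as in (E3), whose restriction is not in the segment. Hence $r^*=0$.

Since $\rho(S)>0$ forces $S$ to be countable, Theorem \ref{thm:radius} gives the order of $r^*$ for all nondegenerate margins, except when $\rho>0$ and exactly one margin is atomic. Apart from the example just given, we leave that case open. We have not tried to optimize the constants.

\end{document}
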